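# Repeated Nonparametric Refitting of a Diffusion Process: The Rate and Shape of Collapse in the High-Frequency Limit

Claude

*Autonomous unpublished manuscript*

The estimators of Jiang and Knight (1997) turn a sample path into a stationary diffusion model, which can be simulated and fitted again. We determine what happens when this cycle is repeated. Each round uses a stationary path of fixed length $T$, and the sampling interval and bandwidth are sent to zero before the number of rounds $k$ grows. For every positive recurrent model on an open interval with continuous positive diffusion function and marginal density, the fitted diffusion function stays exact, while the fitted state space shrinks to a random point $X^*$ drawn from the true marginal density. On the scale $\sigma(X^*)\sqrt{T/k}$, the fitted density converges in distribution to a random density whose law does not depend on the model. The squared width of this limit has mean $3/2$. Under the law weighted by squared width, its shape is an explicit functional of a six-dimensional Bessel bridge and an independent Brownian motion.

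## 1. INTRODUCTION

This paper has two aims. The first is to find how fast a nonparametric diffusion model degenerates when it is refitted again and again to its own simulated paths. The second is to describe the model that emerges.

Jiang and Knight (1997), building on Banon (1978) and Florens-Zmirou (1993), estimate the diffusion function and the marginal density by kernels and recover the drift from the stationary forward equation. Their construction has a special property. Whatever the data, the fitted model is an ergodic diffusion whose invariant density is exactly the smoothed occupation density of the observed path. They also suggest the bootstrap for standard errors. If new samples are drawn from the fitted model, then the fit, the bootstrap fit, the double bootstrap fit, and so on form a Markov chain of diffusion models. We ask where this chain goes. The answer isolates the features that the procedure creates by itself.

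The econometric literature on these estimators concerns a single fit. Bandi and Phillips (2003) developed the limit theory of kernel estimators for recurrent diffusions, and Chapman and Pearson (2000) showed by simulation that apparent mean reversion near the edges of the data can be an artifact. Iterated resampling has been studied for bias reduction by Hall and Martin (1988) and Koltchinskii and Zhilova (2021). Its long-run behavior is now studied under the name of model collapse (Shumailov et al., 2024). Suresh, Thangaraj, and Khandavally (2024) obtained rate bounds for discrete, Poisson, Gaussian, and Gaussian mixture models refitted to independent samples. In the Gaussian case the standard deviation decays exponentially. Khelifa, Turner, and Venkataramanan (2026) identified a deterministic limit for score-based generative models in an error-free regime. We know of no earlier result giving the exact rate and the limit law for a nonparametric model refitted to a dependent sample.

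In probability, the closest work is that of Warren and Yor (1998) and Lupu, Sabot, and Tarrès (2021). They use the change of scale whose derivative is the reciprocal of a local time profile, which is the operation iterated here. The models we meet have drifts as rough as that of Brox (1986). Curien and Konstantopoulos (2014) obtained a limiting occupation density for a different iteration, the composition of Brownian motions.

We work in the high-frequency limit, with a fixed horizon and no new real data. We prove that the fitted state space shrinks at the exact rate $k^{-1/2}$ and that the rescaled density has a universal limit in distribution. We then solve for its shape. The proof conditions on the point of collapse by size-biasing, an idea borrowed from branching processes (Lyons, Pemantle, and Peres, 1995). Under this conditioning the successive scale functions converge to a stochastic flow, and the flow has a Ray–Knight description in terms of a squared Bessel process of dimension $-2$.

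Section 2 sets out the model. Section 3 states the results, Section 4 applies them to interest rate models, and Section 5 concludes. All proofs are in the Appendix.

## 2. THE MODEL: A DIFFUSION AND ITS SUCCESSIVE FITS

A *model* is a pair $(\sigma,p)$ on an open interval $I$ that satisfies the following conditions.

**A1.** The functions $\sigma$ and $p$ are continuous and positive on $I$, and $\int_I p=1$. We set $p=0$ outside $I$.

**A2.** The scale function $s(x)=\int^x dy/(\sigma^2(y)p(y))$ maps $I$ onto $\mathbb R$.

The associated diffusion has generator $\varphi\mapsto(\sigma^2p\varphi')'/(2p)$. It is positive recurrent and reversible, with invariant density $p$. If $\sigma^2p$ is continuously differentiable, its drift is $\mu=(\sigma^2p)'/(2p)$, but we do not assume this.

To construct the process, let $B$ be a Brownian motion started at $s(X_0)$, with local time (occupation density) $L_v(u)$, and put $\Gamma(v)=\int L_v(s(x))p(x)\,dx$. Then the process and its occupation density are

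$$X_t=s^{-1}(B_{\Gamma^{-1}(t)}),\qquad \ell_t(x)=p(x)L_{\Gamma^{-1}(t)}(s(x)). \tag{1}$$

Let $\Delta=T/n$, and let $K_h$ be the centered normal density with variance $h^2$. The estimators of Jiang and Knight are¹

$$\hat p(x)=\frac1n\sum_{i=1}^nK_h(X_{i\Delta}-x),\qquad 
\hat\sigma^2(x)=\frac{\sum_{i=1}^{n-1}K_h(X_{i\Delta}-x)(X_{(i+1)\Delta}-X_{i\Delta})^2}{T\hat p(x)}, \tag{2}$$

together with $\hat\mu=(\hat\sigma^2\hat p)'/(2\hat p)$. The fitted diffusion is thus the model $(\hat\sigma,\hat p)$ on $\mathbb R$.

Start from a true model $(\sigma,p_0)$ on $I_0$. In each round, draw a stationary path of length $T$ from the current model and replace the model by the fit (2). Write $(\hat\sigma_{k,n},\hat p_{k,n})$ for the model after $k$ rounds.

Throughout, $\gamma_a$ is a gamma variable with shape $a$ and unit scale, and $\Rightarrow$ denotes convergence in distribution. BESQ$(\delta)$ is the solution of $dZ=\delta\,dy+2\sqrt Z\,d\beta$, where $\beta$ is a Brownian motion, absorbed at zero when $\delta\le0$. We use the Ray–Knight theorems (Revuz and Yor, 1999, Ch. XI), mainly in the following form. When a Brownian motion started at zero is stopped as $L(0)$ reaches $\theta$, the two halves of its local time profile are independent BESQ$(0)$ processes started at $\theta$.

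## 3. LIMITING BEHAVIOR OF THE FITTED MODELS

### 3.1. The High-Frequency Limit

Define a Markov chain of densities as follows. Given $p_k$, run the model $(\sigma,p_k)$ in stationarity for time $T$, and set

$$p_{k+1}=\ell_T/T,\qquad I_{k+1}=\Big(\min_{t\le T}X_t,\ \max_{t\le T}X_t\Big). \tag{3}$$

**THEOREM 1.** *Under A1–A2, every $(\sigma,p_k)$ is almost surely a model on $I_k$. Suppose that $h=h_n\to0$ and $n^{1-\eta}h_n^2\to\infty$ for some $\eta>0$. Then the chains can be constructed on one probability space so that, for each fixed $k\ge1$, as $n\to\infty$, $\hat p_{k,n}\to p_k$ uniformly and in $L^1$, and $\hat\sigma_{k,n}\to\sigma$ uniformly on compact subsets of $I_k$, in probability.*

*Remark 1.1.* In the chain (3) the diffusion function is recovered without error wherever it is defined. Also $Ep_k(x)=p_0(x)$ for all $k$. The collapse below is therefore not an accumulation of bias in either estimate.

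*Remark 1.2.* The order of limits matters. With a fixed bandwidth every fitted density has variance at least $h^2$. The remaining theorems concern the chain (3).

### 3.2. The Rate of Collapse

Let $W$ be a space-time white noise. For each $y>0$ solve

$$d\bar s_t=2\bar s_t^2\,dt-2\int_0^{\bar s_t}(\bar s_t-a)\,W(da,dt),\qquad
d\bar m_t=2\bar m_t\int_0^{\bar s_t}W(da,dt), \tag{4}$$

with $\bar s_0(y)=y$ and $\bar m_0(y)=1$. The process $\bar s(y)$ explodes at a finite time $\tau(y)$, from which time on we set $\bar m_t(y)=0$. For $y<0$ use the mirror image of an independent copy. Put

$$\bar M_t=\int\bar m_t(y)\,dy,\qquad A_t=\int_0^t\frac{dv}{\bar M_v},\qquad \vartheta=A^{-1},\qquad f=\frac{\bar m_{\vartheta(1)}}{\bar M_{\vartheta(1)}}. \tag{5}$$

We show in the Appendix that $f$ is well defined and has a continuous version, which is positive exactly on a bounded interval $(-R^-,R^+)$. Its law involves no parameters.

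**THEOREM 2.** *Under A1–A2, for every fixed $T>0$, the intervals $I_k$ in (3) decrease almost surely to a single point $X^*$, which has density $p_0$. Let $a_k=\sigma(X^*)\sqrt{T/k}$. As $k\to\infty$,*

$$\Big(X^*,\ a_kp_k(X^*+a_k\,\cdot),\ \frac{X^*-\inf I_k}{a_k},\ \frac{\sup I_k-X^*}{a_k}\Big)\Rightarrow(X^*,f,R^-,R^+)$$

*in $\mathbb R\times L^1(\mathbb R)\times\mathbb R^2$, where $(f,R^-,R^+)$ is independent of $X^*$.*

*Remark 2.1.* A heuristic explains why the rate is polynomial. A model of width $w$ mixes in a time of order $w^2/\sigma^2$, so its path carries about $T\sigma^2/w^2$ independent observations. The effective sample size thus grows as the model contracts. A relative contraction of order $w^2/(T\sigma^2)$ per round leads to $w^2\asymp T\sigma^2/k$.

*Remark 2.2.* The $L^1$ distance is invariant under rescaling. By Theorem 1 and a diagonal argument, the convergence of the rescaled density also holds for $\hat p_{k_n,n}$ when $k_n\to\infty$ slowly enough.

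### 3.3. The Limiting Shape

Let $R=R^-+R^+$. For a density $\phi$ supported on a bounded interval, let $\phi^\circ$ be its image under the increasing affine map of that interval onto $[0,1]$. If $\Phi$ is the distribution function of $\phi$, put

$$H(\phi)=2\int\frac{\Phi(1-\Phi)}{\phi}.$$

This is the mean time that the model $(1,\phi)$ takes to travel between two independent draws from $\phi$.

Let $\rho$ be the norm of a standard six-dimensional Brownian bridge on $[0,1]$, and let $\beta$ be an independent Brownian motion. Define a random probability density on $(0,1)$ by

$$g(v)\ \propto\ \rho(v)^3\exp\Big(\sqrt3\int_{1/2}^v\frac{d\beta}{\rho}\Big). \tag{6}$$

**THEOREM 3.** *For every nonnegative measurable functional $\Psi$,*

$$E\big[R^2\,\Psi(f^\circ)\big]=\tfrac32\,E\,\Psi(g). \tag{7}$$

*In particular $ER^2=3/2$. Moreover, $EH(f)=1/2$, and almost surely $f=d^{3/2+o(1)}$ as the distance $d$ to either end of its support tends to zero.*

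The proof also covers a second design, which we call *regenerative*. Fix $z\in I_0$ and $c>0$. Start every path at $z$, stop it when $\ell_t(z)$ reaches $c$, and let $p_{k+1}$ be its normalized occupation density.

**COROLLARY.** *Under A1–A2, in the regenerative design, as $k\to\infty$,*

$$\int_{-\infty}^zp_k\ \Rightarrow\ \mathrm{Beta}\big(\tfrac57,\tfrac57\big),\qquad k(\sup I_k-z)\ \Rightarrow\ \frac{3c\,\sigma^2(z)}{2\gamma_2}.$$

*Remark 3.1.* The first quantity is the fraction of time that the $k$th path spends below its starting point. For one Brownian path stopped in this way, that fraction has Lévy's arcsine law, Beta$(1/2,1/2)$. Repeated refitting replaces $1/2$ by $5/7$.

*Remark 3.2.* The moments in Theorem 3 are those of the limit law. We do not claim that the moments at finite $k$ converge. The law of $R$ is determined by (4)–(5), but we have no closed form for it.

## 4. APPLICATION TO SHORT-TERM INTEREST RATE MODELS

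By Theorems 2 and 3, the limit law of $\sqrt k\,|I_k|$ has second moment

$$\tfrac32\,T\int\sigma^2p_0,$$

which is $3/2$ times the expected quadratic variation of the original path. Table 1 evaluates this for two models that Jiang and Knight (1997, Table 3) fitted to about 13.1 years of Canadian treasury bill rates. Both satisfy A1–A2.²

**TABLE 1.** Limiting width of the fitted state space, $T=13.1$

| True model | $\int\sigma^2p_0$ | Root mean square of the limit law of $\sqrt k\,\lvert I_k\rvert$ |
|---|---|---|
| Ornstein–Uhlenbeck | $2.11\times10^{-4}$ | 6.4 percentage points |
| Cox–Ingersoll–Ross | $1.03\times10^{-4}$ | 4.5 percentage points |

In the $k$th model the short rate stays in $I_k$, and it does so under every equivalent pricing measure. All zero-coupon yields therefore lie in the closure of $I_k$, so the whole yield curve is within $O_P(k^{-1/2})$ of $X^*$. A cap on the short rate with strike above $X^*$ is worthless after finitely many rounds, although the volatility function is exactly right.

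Mean reversion is also manufactured. Rescaled by $a_k$ and given volatility $\sigma(X^*)$, the limit model has mean travel time $(T/k)H(f)$. Its expectation is $T/(2k)$, whatever the true speed of mean reversion.

## 5. CONCLUSION

In the high-frequency limit, repeated use of the Jiang–Knight procedure on its own output drives every model satisfying A1–A2 to a point at rate $k^{-1/2}$. The true model determines only the location and the scale of the limit. Two problems remain open: the closed-form law of $R$, and the range of $k$ over which the approximation holds for a given sample size and bandwidth.

## NOTES

1. We read the derivative in equations (15) and (16) of Jiang and Knight (1997) as the derivative of $\hat p$ in $x$, as their equation (14) requires. This puts a minus sign in front of $K'$.
2. We read their estimates in annual units. The entries describe the limit law and are not finite-sample predictions for daily data.

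## APPENDIX: PROOFS OF THEOREMS AND COROLLARY

### A.1. Proof of Theorem 1

Brownian local time is continuous and is positive exactly on the interior of the range, so (3) preserves A1.

By reversibility $X_T$, like $X_0$, lies almost surely in that interior. The local time profile of $B$ near its maximum is therefore constant over a time interval around $\Gamma^{-1}(T)$. This interval contains a time at which the local time at some rational level reaches a rational value. At each of these countably many times, the Ray–Knight theorems show that the profile ends as a BESQ$(0)$ path $Z$. In the clock $\int du/Z$, the process $\log Z$ is a Brownian motion with drift. Since $\log Z\to-\infty$, that integral diverges. The minimum is treated in the same way, so A2 is preserved.

Now let $(\sigma_n,p^n)$ be deterministic models converging to $(\sigma,p)$ uniformly on compact subsets of $I$. By Scheffé's lemma $p^n\to p$ in $L^1$. Couple the stationary initial points by quantiles, let each scale function $s_n$ vanish at the initial point, and use the same $B$ in (1). Then $X^n\to X$ uniformly on $[0,T]$ and $\ell^n_T\to\ell_T$ uniformly, almost surely. By localization we may suppose that the paths remain in a fixed compact subset of $I$.

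Group the increments into blocks containing between $J$ and $2J$ terms, where $J=\lceil n^{\eta/2}\rceil$. By (1) and Lévy's modulus of continuity, $X^n$ oscillates by $O(\sqrt{J\log n/n})=o(h)$ on each block.

The martingale $Z^n=s_n(X^n)$ has bracket $\int(s_n'\sigma_n)^2(X^n_t)\,dt$. By Burkholder's inequality, the sum of its squared increments over a block differs from the increment of its bracket by $O(\sqrt J/n)$ in every $L^q$. A union bound with large $q$ makes this difference $o_P(J/n)$, uniformly over blocks. Since $s_n'$ converges uniformly to a continuous positive function, uniformly over blocks we have

$$\sum_{\rm block}(X^n_{(i+1)\Delta}-X^n_{i\Delta})^2=(1+o_P(1))\int_{\rm block}\sigma^2(X^n_t)\,dt.$$

For $|d|\le h$ we have $|K_h(y+d)-K_h(y)|\le C(|d|/h)K_{2h}(y)$. Also $\int_0^TK_{2h}(X^n_t-x)\,dt\le\sup\ell_T^n$. Hence, uniformly in $x$,

$$T\hat p=K_h*\ell^n_T+o_P(1),\qquad T\hat\sigma^2\hat p=K_h*(\sigma^2\ell_T^n)+o_P(1).$$

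The right-hand sides converge uniformly to $\ell_T$ and $\sigma^2\ell_T$, which proves the assertion for one round. The general case follows by induction, conditioning on the earlier rounds and passing to almost surely convergent subsequences. ∎

### A.2. Proof of Theorem 2

The change of variable $x\mapsto T^{-1/2}\int^xdy/\sigma(y)$, with time divided by $T$, commutes with (3). It is continuously differentiable, so after rescaling around any point it converges in $C^1$ to its linear part. It therefore suffices to treat $\sigma=1$ and $T=1$. We first size-bias the chain and then prove four propositions.

For a model $p$, let $P$ be the law of $\ell=\ell_1$ for a stationary path. For $z\in I$, let $P_z$ be the law of the total occupation density of two independent paths from $z$, run for times $U$ and $1-U$, where $U$ is an independent uniform variable. Then

$$E[\ell(z)\Psi(\ell)]=p(z)E_z\Psi(\ell). \tag{A.1}$$

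Integrated against a test function of $z$, this follows from the occupation formula, the Markov property, and reversibility. For bounded continuous $\Psi$ both sides are continuous in $z$, so it holds at every $z$.

Let $\mathbb P$ be the law of the chain (3), with filtration $\mathcal F_k$, and let $\mathbb P_z$ be the law of the chain that uses $P_z$ in every round. By (A.1), $d\mathbb P_z/d\mathbb P=p_k(z)/p_0(z)$ on $\mathcal F_k$. Consequently

$$\mathbb P=\int\mathbb P_z\,p_0(z)\,dz. \tag{A.2}$$

Given $(p,z)$, put $u(x)=\int_z^xdy/p(y)$ and define

$$\lambda(u(x))=\frac{\ell(x)}{p(x)},\qquad \zeta=\frac{\lambda}{\lambda(0)},\qquad D_\varepsilon=\sup_{|u|\le\varepsilon}|\zeta(u)-1|.$$

By (1), $\lambda$ is a stopped Brownian local time under $P$ and a sum of two such local times under $P_z$. By (A.1), $E\lambda(u)=1$. Hence $E_z\zeta(u)\le1$, and

$$b:=1-E_z\lambda(0)^{-1/2}=\tfrac12E\big(\lambda(0)^{1/2}-1\big)^2.$$

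The number $b$ measures how poorly one path estimates $p(z)$.

**PROPOSITION 1.** *The following hold uniformly in $(p,z)$, with an absolute constant $C$.*

(a) *$P_z(D_\varepsilon>v)\le C(\varepsilon/v^2)^{3/2}$ for $0<v\le1$.*

(b) *$|E_z[\zeta(u)-1;\,D_\varepsilon\le1/2]|\le C\varepsilon^{3/2}$ for $|u|\le\varepsilon$.*

(c) *As $\varepsilon\to0$ and $b\to0$, $\varepsilon^{-1/2}(\zeta(\varepsilon\,\cdot)-1)\Rightarrow2\beta$ locally uniformly under $P_z$, where $\beta$ is a two-sided Brownian motion.*

(d) *For every $\delta>0$ there is $\delta'>0$ such that $P_z(\zeta(\delta)=0)\ge\delta'$ whenever $b\le\delta'$.*

**Proof.** For a Brownian motion from zero, let $\iota(\theta)$ be the inverse local time at zero, and set

$$\Omega(\varepsilon,\theta)=\sup_{v\le\iota(\theta)}\ \sup_{|u|\le\varepsilon}|L_v(u)-L_v(0)|.$$

Let $u<u'$ lie in $[-\theta,\theta]$. Tanaka's formula writes $L_v(u)-L_v(u')$ as a term of order $u'-u$ plus a martingale with bracket $4\int_u^{u'}L_v$. By Ray–Knight and the Burkholder–Davis–Gundy inequality, its supremum over $v\le\iota(\theta)$ has $L^{12}$ norm at most $C\sqrt{\theta(u'-u)}$. Kolmogorov's criterion then gives

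$$\|\Omega(\varepsilon,\theta)\|_{12}\le C\sqrt{\varepsilon\theta}\qquad(\varepsilon\le\theta). \tag{A.3}$$

(a) The diffusion time $\Gamma(\iota(\theta))$ has mean $\theta$. If $\lambda(0)\le\theta$, two independent copies of this time are at least $U$ and $1-U$, respectively. One of $U$ and $1-U$ is at least $1/2$, so

$$P_z(\lambda(0)\le\theta)\le2\cdot\theta\cdot2\theta=4\theta^2.$$

If $2^{j-1}\theta<\lambda(0)\le2^j\theta$ and $D_\varepsilon>v$, then $\Omega(\varepsilon,2^j\theta)>2^{j-2}\theta v$ for one of the two Brownian motions. Using (A.3) and summing over $j\ge1$,

$$P_z(D_\varepsilon>v)\le4\theta^2+C\big(\varepsilon/(\theta v^2)\big)^6.$$

We may assume $\varepsilon\le v^2$. Take $\theta=(\varepsilon/v^2)^{3/4}\ge\varepsilon$.

(b) Let $G=\{\lambda(0)>0,\ D_\varepsilon\le1/2\}$, and choose $z'$ with $u(z')=u$. Applying (A.1) at both $z$ and $z'$,

$$E_z[\zeta(u)-1;G]=E[\lambda(u)-\lambda(0);G]=P_{z'}(G)-P_z(G).$$

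The event $G$ occurs if $|\lambda(u')/\lambda(u)-1|\le1/5$ for all $|u'-u|\le2\varepsilon$. So (a), applied at $z$ and at $z'$, shows that both probabilities are $1-O(\varepsilon^{3/2})$.

(c) We have $E|\lambda(0)-1|\le2\sqrt{2b}$. Thus $\lambda(0)\to1$ in probability, and the total variation distance between $P_z$ and $P$ tends to zero. We may therefore work under $P$.

Fix $Q$ and a small $\eta>0$, and split the Brownian path into three parts. Before it hits zero, it collects local time $O_P(\varepsilon)$ on $[-Q\varepsilon,Q\varepsilon]$, uniformly in its starting point, by scaling. From then until its local time at zero reaches $1-\eta$, it collects a two-sided BESQ$(0)$ profile, whose rescaled increments converge to $2\sqrt{1-\eta}\,\beta$. On the event $|\lambda(0)-1|<\eta$, the remaining part changes these increments by at most a copy of $\varepsilon^{-1/2}\Omega(Q\varepsilon,2\eta)=O_P(\sqrt\eta)$. Now let $\eta\to0$.

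(d) With probability $e^{-2/\delta}$, both Brownian motions stay below $\delta$ until their times $\iota(2)$. Also $P_z(\lambda(0)>2)\to0$ as $b\to0$. ∎

From now on we work under $\mathbb P_z$. Put

$$m_k(x)=\frac{p_k(z+x)}{p_k(z)},\qquad s_k(x)=\int_0^x\frac{dy}{m_k(y)},\qquad M_k=\int m_k=\frac1{p_k(z)},$$

with $|s_k(x)|=\infty$ when $z+x\notin I_k$. Let $\lambda_k,\zeta_k,b_k$ refer to the round that starts from $p_k$. With $e_k=M_k$,

$$m_{k+1}(x)=m_k(x)\,\zeta_k(e_ks_k(x)),\qquad s_{k+1}(x)=\int_0^{s_k(x)}\frac{da}{\zeta_k(e_ka)}. \tag{A.4}$$

In particular, each $m_k(x)$ is a nonnegative supermartingale.

Since $M_{k+1}=M_k/\lambda_k(0)$, we have $\mathbb E_z[\sqrt{M_{k+1}}\mid\mathcal F_k]=(1-b_k)\sqrt{M_k}$. Hence $\sqrt{M_k}$ is a supermartingale and $\mathbb E_z\sum b_k\sqrt{M_k}\le\sqrt{M_0}$. It follows that

$$\sup_ke_k<\infty\quad\text{and}\quad\sum_kb_ke_k<\infty\qquad\text{almost surely.} \tag{A.5}$$

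This bound replaces any mixing estimate for the increasingly rough models $p_k$.

In the regenerative design with $\sigma=c=1$, the Ray–Knight theorem gives (A.4) with $e_k=1$ and with independent two-sided BESQ$(0)$ processes $\zeta_k$ started at 1. Set $b_k=0$. Then (A.5) holds, and so do the conclusions of Proposition 1: parts (a) and (b) follow from (A.3) and $E\zeta_k(u)=1$, and (c) and (d) are immediate. The next two propositions therefore cover both designs. In the regenerative design they also allow $m_0\equiv1$.

We record some properties of (4). The coefficients of the equation for $\bar s$ are locally Lipschitz, the noise coefficient being viewed in $L^2(da)$. Given $\bar s$, the process $\bar m$ is a stochastic exponential. So (4) has a pathwise unique solution. By Itô's formula $3/\bar s$ is BESQ$(-2)$, whence $\tau(y)<\infty$. In the clock $\int\bar s\,dt$, the processes $\log\bar s$ and $\log\bar m$ are Brownian motions with drifts $4/3$ and $-2$. This clock must diverge at $\tau(y)$, so $\bar m_t(y)\to0$ there. We also have the following.

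(i) *Unit mean.* Let $\tau_Q$ be the time at which $\bar s$ hits $Q>y$. Novikov's condition gives $E\bar m_{t\wedge\tau_Q}=1$. By Itô's formula $\bar m\bar s$ is a local martingale, so $E\bar m_{\tau_Q}\le y/Q$. Letting $Q\to\infty$ gives $E\bar m_t(y)=1$.

(ii) *Continuity.* For $y\ne0$, the path $\bar m_\cdot(y)$ is continuous in probability in $y$, for the uniform norm. Up to $\tau_Q$ this follows from Gronwall's lemma for $\bar s$, because $\log\bar m(y)-\log\bar m(y')$ has drift and bracket bounded by $4\int|\bar s(y)-\bar s(y')|\,dt$. After $\tau_Q$, with $Q$ large, both paths are small by the maximal inequality for supermartingales. We fix a jointly measurable version.

(iii) *Scaling.* For $c>0$, the field $\bar m_{ct}(y/c)$ has the same law as $\bar m_t(y)$.

Finally, put $t_k=\sum_{j<k}e_j$ and $k(t)=\max\{k:t_k\le t\}$. This is a stopping time, since $t_{k+1}$ is $\mathcal F_k$-measurable. For real $N\ge1$ define

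$$m^N_t(y)=m_{k(Nt)}(y/N),\qquad s^N_t(y)=Ns_{k(Nt)}(y/N),\qquad\tau^N(y)=\inf\{t:m^N_t(y)=0\}.$$

**PROPOSITION 2.** *Almost surely $t_k\to\infty$. As $N\to\infty$, $(m^N_\cdot(y),\tau^N(y))\Rightarrow(\bar m_\cdot(y),\tau(y))$, locally uniformly in time and jointly for finitely many $y\ne0$.*

**Proof.** *Step 1: one round.* The initial states $(s_0^N(y),m_0^N(y))$ tend to $(y,1)$. Fix $Q>\max|y|$. In round $k$, rescaled time advances by $\varepsilon=e_k/N$. Put $\xi(a)=\varepsilon^{-1/2}(\zeta_k(\varepsilon a)-1)$ and $G_k=\{D_{2Q\varepsilon}\le1/2\}$. By (A.4), on $G_k$ a rescaled state $(s,m)$ with $|s|\le2Q$ has increments

$$\Delta s=-\sqrt\varepsilon\int_0^s\xi+\varepsilon\int_0^s\xi^2+O(D_{2Q\varepsilon}^3),\qquad\Delta m=\sqrt\varepsilon\,m\,\xi(s).$$

Condition on $\mathcal F_k$, and let $|a|,|a'|\le2Q$. By Proposition 1(a), $G_k$ fails with probability $O(\varepsilon^{3/2})$, and $\sup_a|\xi(a)|1_{G_k}$ is bounded in $L^{5/2}$. The cubic remainder therefore has mean $O(\varepsilon^{5/4})$ on $G_k$. By (b), $E[\sqrt\varepsilon\,\xi(a);G_k]=O(\varepsilon^{3/2})$. By (c) and uniform integrability, $E[\xi(a)\xi(a');G_k]\to4E\beta(a)\beta(a')$ uniformly as $\varepsilon,b_k\to0$.

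Consequently, while $m$ stays bounded, the conditional means and covariances of the increments multiplied by $1_{G_k}$ equal $\varepsilon$ times the drift and covariance coefficients of (4), with error at most $\varepsilon\,\omega(\varepsilon+b_k)$. Here $\omega$ is bounded and nondecreasing, and $\omega(0+)=0$. The absolute moments of order $5/2$ are $O(\varepsilon^{5/4})$.

*Step 2: the clock diverges.* Only the case $e_k=M_k$ needs proof. Fix $c$, and take $y=1$ and $Q=2$. Over the rounds with $t_{k+1}\le c$, the values of $\varepsilon$ sum to at most $c/N$. By Step 1 and Doob's inequality, $m_k(1/N)$ stays above $1/2$ throughout these rounds with probability tending to one. By Fubini's theorem, almost surely on $\{\sup t_k\le c\}$, the set $\{x:\inf_km_k(x)\ge1/2\}$ has positive measure. Then $\inf M_k>0$, which contradicts $\sum M_k\le c$.

*Step 3: convergence up to level $Q$.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,Q]$ and to 0 beyond $2Q$. Define an auxiliary chain by multiplying the increments of each point by $\chi(|s|)1_{G_k}$. For every $\delta>0$ and all large $N$, the errors of Step 1 up to rescaled time $t$ sum to at most

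$$t\,\omega(2\delta)+\frac{C}{\delta N}\sum_kb_ke_k.$$

By (A.5) they tend to zero. So do the sums of the moments of order $5/2$ and of the conditional probabilities that $G_k$ fails.

The system (4), with the coefficients of each point multiplied by $\chi(|\bar s|)$, has a pathwise unique global solution, so its martingale problem is well posed. The martingale diffusion approximation (Ethier and Kurtz, 1986, Theorem 7.4.1) shows that the auxiliary chain converges to it. With probability tending to one, each point of the original chain agrees with its auxiliary version until its own $|s|$ first exceeds $Q$. These passage times also converge, because the limit is nondegenerate at $Q$.

*Step 4: behavior beyond level $Q$.* Take $y>0$, and let $k_0$ be the first index with $Ns_{k_0}(y/N)>Q$. We know that $\bar m_{\tau_Q}(y)\to0$ as $Q\to\infty$, and $m_k(y/N)$ is a supermartingale. So for large $Q$ it stays small after $k_0$ with high probability. It remains to bound the rescaled time until it vanishes.

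Put $r_k=1/s_k(y/N)$ and, while $r_k>0$, $w=e_k/r_k$. By (A.4), $r_{k+1}/r_k$ is the harmonic mean HM of $\zeta_k$ on $[0,w]$. The arithmetic mean AM has expectation at most 1, so $r_k$ is a supermartingale. By Proposition 1(c), as $w,b_k\to0$,

$$0\le\frac{{\rm AM}-{\rm HM}}{w}\ \Rightarrow\ 4\int_0^1\beta^2-4\Big(\int_0^1\beta\Big)^2,$$

and the limit has mean $2/3$. By Fatou's lemma there is $\delta>0$ such that $E[r_{k+1}\mid\mathcal F_k]\le r_k-e_k/2$ whenever $w,b_k\le\delta$. Take $\delta'\le\delta$ as in Proposition 1(d). The rounds $k\ge k_0$ with $r_k>0$ fall into three classes.

- If $b_k\le\delta'$ and $w\le\delta$, the last inequality applies. The sum of $e_k$ over these rounds has mean at most $2Er_{k_0}\le2N/Q$.
- If $b_k\le\delta'$ and $w>\delta$, then $r_{k+1}=0$ with conditional probability at least $\delta'$. The expected number of these rounds is at most $1/\delta'$, and each contributes at most $\sup e_k$.
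- The rounds with $b_k>\delta'$ contribute at most $\sum b_ke_k/\delta'$ in total.

By (A.5), the remaining rescaled time is $O_P(1/Q)+o_P(1)$. Let $N\to\infty$ and then $Q\to\infty$. ∎

**PROPOSITION 3.** *We have $m^N\Rightarrow\bar m$ as $L^1[-c,c]$-valued processes, locally uniformly in $t\ge0$, for every $c$. The same holds in $L^1(\mathbb R)$, locally uniformly in $t>0$. The limits are continuous in $t$, and the convergence is joint with that of $\tau^N(y)$ for rational $y\ne0$.*

**Proof.** Fix $t^*$, and use the norm $\sup_{t\le t^*}\int_{-c}^c|\cdot|\,dy$. Both $m^N_t(y)$ and $m_t^N(y)\wedge Q$ are supermartingales. For every stopping time $S\le t^*$, therefore,

$$E\int_{-c}^c(m^N_S-Q)^+\ \le\ \int_{-c}^c m_0^N-E\int_{-c}^c(m^N_{t^*}\wedge Q)\ \longrightarrow\ \int_{-c}^c\big(1-E[\bar m_{t^*}(y)\wedge Q]\big)\,dy.$$

By (i), the last expression tends to zero as $Q\to\infty$. Take for $S$ the first time that $\int_{-c}^c(m^N_t-Q)^+$ exceeds a given level, or $t^*$ if that is earlier. This shows that $m^N-m^N\wedge Q$ is small in norm, in probability.

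Next replace $y$ by the midpoint $[y]$ of its cell in a fine grid. By Proposition 2 and bounded convergence,

$$\int_{-c}^cE\sup_{t\le t^*}\big|m^N_t(y)\wedge Q-m^N_t([y])\wedge Q\big|\,dy$$

converges to the same expression for $\bar m$. By (ii), that expression tends to zero with the mesh.

Thus $m^N$ is approximated in probability, for all large $N$, by step functions built from finitely many points. The same bounds hold for $\bar m$, whose approximations are continuous in $t$. Proposition 2 now gives the first assertion and the joint convergence.

Finally, $m_t^N$ vanishes outside $[-c,c]$ once $t\ge\tau^N(c)\vee\tau^N(-c)$. By (iii), $\tau(\pm c)\to0$ in probability as $c\to\infty$. This gives the assertion in $L^1(\mathbb R)$. ∎

**PROPOSITION 4.** *Fix $t>0$. Let $\varrho^2$ be BESQ$(-2)$ started at $3/t$, and let $\beta$ be an independent Brownian motion. Then $(\bar m_t(y))_{y>0}$ has the law of the process that equals*

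$$\Big(\frac{\varrho(y)}{\varrho(0)}\Big)^3\exp\Big(\sqrt3\int_0^y\frac{d\beta}{\varrho}\Big)$$

*until $\varrho$ is absorbed, and zero afterward. This process is continuous.*

**Proof.** By (iii), take $t=1$. Apply Proposition 2 to the regenerative design with $m_0\equiv1$ and integer $N$. It shows that $\bar m_1(y)$ is the limit in law of $m_N(y/N)$. We compute this limit in another way, treating $y$ as time. Write $m_j$ for $m_j(y/N)$.

Given the earlier rounds, $V_j=m_j/m_{j-1}$ is a BESQ$(0)$ process run at the known speed $1/(Nm_{j-1})$. We may therefore construct the $V_j$ successively from independent Brownian motions $\beta_j$ so that, until $m_N$ vanishes,

$$dV_j/V_j=2(Nm_j)^{-1/2}\,d\beta_j(y),\qquad 1\le j\le N.$$

Let $Y$ be the harmonic mean of $m_1,\dots,m_N$. Put $w_j=Y/(Nm_j)$ and $c_j=w_1+\dots+w_j$, so that $c_0=0$ and $c_N=1$. In the clock $dv=dy/Y$, with new independent Brownian motions $\tilde\beta_i$, Itô's formula gives

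$$d\log m_j=2\sum_{i\le j}\sqrt{w_i}\,d\tilde\beta_i-2c_j\,dv,$$

$$d\log Y=2\sum_i(1-c_{i-1})\sqrt{w_i}\,d\tilde\beta_i+\sum_iw_i\big\{2(1-c_{i-1})^2-4c_i\big\}\,dv.$$

The clock runs to infinity, because $\log m_N$ is a Brownian motion with drift in this clock and tends to $-\infty$.

All these processes start at zero, and their drift and variance rates are bounded by absolute constants. On a bounded interval of $v$, the exponential martingale inequality and a union bound give $\max_j\sup_v|\log(Y/m_j)|=O_P(\sqrt{\log N})$. Hence $\max_jw_j\to0$ uniformly on that interval, in probability.

The sums are thus Riemann sums on $[0,1]$ with vanishing mesh:

$$\sum_i w_i(1-c_{i-1})^2\to\tfrac13,\qquad\sum_i w_ic_i\to\tfrac12,\qquad\sum_i w_i(1-c_{i-1})\to\tfrac12.$$

So $(\log Y,\log m_N)$ converges to a Brownian motion with drifts $-4/3$ and $-2$, variances $4/3$ and $4$, and covariance $2$. Equivalently, for independent standard Brownian motions $B'$ and $B''$, the limit is

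$$Y_v=\exp\Big(\tfrac{2}{\sqrt3}B'_v-\tfrac43v\Big),\qquad m=Y_v^{3/2}e^{B''_v},\qquad y=\int_0^vY. \tag{A.6}$$

Here $m\to0$ as $v\to\infty$. The process $m_N$ is a nonnegative local martingale in $y$, so once it is small it stays small with high probability. We can therefore undo the time change and obtain uniform convergence in $y$. In the variable $y$, Itô's formula shows that $\varrho^2=3Y$ is BESQ$(-2)$, and $v=3\int_0^y\varrho^{-2}$. This is the stated representation. ∎

We now complete the proof of Theorem 2. Let $R_t^\pm$ be the supremum of the rational $y>0$ with $\tau(\pm y)>t$. By Proposition 3, $\bar M$ is finite and continuous on $(0,\infty)$. By Proposition 4, $\int_{-1}^1\bar m_t>0$ almost surely for each $t$. This holds for all $t$ simultaneously, since zero is absorbing for each $\bar m(y)$. Thus $1/\bar M$ is bounded on bounded time intervals, and $A$ is continuous and strictly increasing. By (iii), $A_t$ has the law of $t^2A_1$, so $A_\infty=\infty$.

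Put $f_q=\bar m_{\vartheta(q)}/\bar M_{\vartheta(q)}$. By (iii),

$$\big(f_q,\ R^\pm_{\vartheta(q)}\big)\ \overset d=\ \big(\sqrt q\,f(\sqrt q\,\cdot),\ R^\pm/\sqrt q\big),\qquad R^\pm:=R^\pm_{\vartheta(1)}. \tag{A.7}$$

Almost surely, two properties hold for almost every $t$. The monotone functions $R_\cdot^\pm$ are continuous at $t$, and, by Proposition 4, $\bar m_t$ has a continuous version that is positive exactly on $(-R_t^-,R_t^+)$. Since $A$ is absolutely continuous, both properties hold at $\vartheta(q)$ for almost every $q$. By scaling, they hold almost surely at $\vartheta(1)$.

Let $M^N_t=\int m^N_t=NM_{k(Nt)}$. Round $j$ occupies rescaled time $M_j/N$, so

$$\int_0^{t_k/N}\frac{dt}{M^N_t}=\frac k{N^2}.$$

Take $N=\sqrt k$. Proposition 3 gives $t_k/N\Rightarrow\vartheta(1)$, jointly with $m^N$, where its $L^1[-1,1]$ assertion controls the integrand near $t=0$. Therefore, in $L^1$,

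$$\frac1Np_k\Big(z+\frac{\cdot}{N}\Big)=\frac{m^N_{t_k/N}}{M^N_{t_k/N}}\ \Rightarrow\ f.$$

For $y>0$, we have $N(\sup I_k-z)>y$ if and only if $\tau^N(y)>t_k/N$. Since $R_\cdot^+$ is continuous at $\vartheta(1)$, the rescaled right endpoint converges to $R^+$, jointly with the density. The left endpoint is treated in the same way.

The intervals $I_k$ are nested and contain $z$, so $\bigcap I_k=\{z\}$ almost surely under $\mathbb P_z$. By (A.2), $X^*$ has density $p_0$, and $\mathbb P_z$ is the conditional law given $X^*=z$. The limit under $\mathbb P_z$ does not depend on $z$, which gives the independence. ∎

### A.3. Proof of Theorem 3

We use two known facts.

First, a BESQ$(-2)$ process started at $a$ is absorbed at a time with density $\frac14a^2r^{-3}e^{-a/(2r)}$. Given absorption at $r$, it is a BESQ$(6)$ bridge from $a$ to $0$ of length $r$ (Pitman and Yor, 1982; Göing-Jaeschke and Yor, 2003).

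Second, for $a,c>0$, the integral $\int_0^\infty e^{aB_v-cv}\,dv$ has the law of $2/(a^2\gamma_{2c/a^2})$ (Dufresne, 1990). In (A.6), $\log(mY)$ has variance $28/3$ and drift $-10/3$. Writing $\bar M^\pm$ for the masses of $\bar m_1$ on the two half-lines, we obtain

$$R_1^\pm\overset d=\frac{3}{2\gamma_2},\qquad\bar M^\pm\overset d=\frac{3}{14\gamma_{5/7}}, \tag{A.8}$$

and the two sides are independent.

Now integrate the law in Proposition 4 against $dt$. The common starting value $a=3/t$ of the two sides has measure $3a^{-2}da$. Let $r$ and $r'$ be the absorption times on the left and right, and put $w=r+r'$ and $\nu=rr'/w$. The joint measure of $(a,r,r')$ is

$$\frac{3a^2e^{-a/(2\nu)}}{16\,r^3r'^3}\,da\,dr\,dr'=\frac{3}{w^3}\,dr\,dr'\cdot\frac{a^2e^{-a/(2\nu)}}{16\nu^3}\,da.$$

The last factor is the law of $\nu\chi^2_6$. This is the law at time $r$ of a BESQ$(6)$ bridge of length $w$ from $0$ to $0$. By the Markov property and time reversal, the two sides joined back to back form such a bridge.

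The exponential factor in (6) is invariant in law under Brownian scaling, and its base point disappears on normalization. Write $R_t=R_t^-+R_t^+$ and $g_t=(\bar m_t/\bar M_t)^\circ$, and put $v=r/w$. We have shown that, for nonnegative $\Xi$,

$$\int_0^\infty E\,\Xi\big(R_t,\ g_t,\ R_t^-/R_t\big)\,dt=\int_0^\infty\frac{3\,dw}{w^2}\int_0^1E\,\Xi(w,g,v)\,dv. \tag{A.9}$$

In these variables $1/\bar M_t=g(v)/w$. Using (A.7), then $dq=dt/\bar M_t$, and then (A.9),

$$\begin{aligned}
E[R^2\Psi(f^\circ)]&=\int_0^\infty E\big[\Psi(f_q^\circ);\,R_{\vartheta(q)}>1\big]\,dq
=\int_0^\infty E\big[\Psi(g_t)/\bar M_t;\,R_t>1\big]\,dt\\
&=\int_1^\infty\frac{3\,dw}{w^3}\,E\Big[\Psi(g)\int_0^1g(v)\,dv\Big]=\tfrac32E\Psi(g).
\end{aligned}$$

This proves (7).

Since $H(f)=R^2H(f^\circ)$, it follows that $EH(f)=\frac32EH(g)$. Let $G$ be the distribution function of $g$, and apply (A.9) with

$$\Xi(w,g,v)=1_{\{w>1\}}\,\frac{2G(v)(1-G(v))}{w\,g(v)}.$$

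The right-hand side equals $\frac32EH(g)$. By (iii) and (A.8), the left-hand side equals

$$E\int_0^{R_1}\frac{2t}{R_1^2}\,\frac{\bar M^+\bar M^-}{\bar M^++\bar M^-}\,dt=E\,\frac1{1/\bar M^++1/\bar M^-}=\frac3{14}\,E\,\frac1{\gamma_{10/7}}=\frac12.$$

Finally, in (A.6) we have $v^{-1}\log m\to-2$ and $v^{-1}\log\int_v^\infty Y\to-4/3$. So $\bar m_t$ has edge exponent $3/2$ almost surely for each $t$. This property passes to $f$ by the argument that follows (A.7). ∎

### A.4. Proof of Corollary

The change of variable $x\mapsto(c\sigma(z))^{-1}\int_z^xdy/\sigma(y)$, with time divided by $c^2\sigma^2(z)$, reduces the regenerative design to $\sigma=c=1$. Then $t_k=k$. Apply Propositions 2 and 3 with $N=k$ and $t=1$.

The mass of $p_k$ below $z$ converges in distribution to $\bar M^-/(\bar M^-+\bar M^+)$, which is Beta$(5/7,5/7)$ by (A.8). Since $\tau(y)$ has no atom,

$$P\big(k(\sup I_k-z)>y\big)=P(\tau^k(y)>1)\to P(\tau(y)>1)=P(R_1^+>y).$$

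Use (A.8) again. Undoing the change of variable multiplies the limit by $c\sigma^2(z)$. ∎
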